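# Gaussian Mean Embeddings Control Covariances with Exponent log 9 / log d: Sharp Limits for Personalized Federated Learning under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel mean embeddings let federated agents choose collaborators before training any model. Under covariate shift, Fermanian, Le Bars and Bellet (2026) propose to embed the features only. This requires the embedding to control products of two RKHS functions, that is, covariance operators. We determine how well it does so. For the Gaussian kernel on $\mathbb R^d$, the best Hölder exponent of the map from embedding to covariance is $(\log 9+o(1))/\log d$. This follows from a sharp comparison of maximum mean discrepancies at any two bandwidths. As a consequence, for $d$ between logarithmic and nearly polynomial in the local sample size $n$, Q-aggregation of feature embeddings has worst-case excess risk $3^{-(1+o(1))\log n/\log(d/\log n)}$. This holds even when the loss and the regression function both lie in the RKHS, where local training achieves $O(n^{-1/2})$. The covariate shift guarantee stated for the method is therefore false, and no fixed Gaussian bandwidth repairs it. We then characterize the radial kernels that give dimension-free control, and obtain a valid collaborative guarantee from the Laplace kernel.

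## 1 Introduction

Hospitals that study the same disease usually see different patients. The link between symptoms and diagnosis may be common to all of them, while the distribution of symptoms is not. An institution with few records must then decide whose data to borrow, preferably without exchanging records. Personalized Federated Learning (PFL) studies decisions of this kind.

Fermanian et al. (2026) base the decision on Kernel Mean Embeddings (KMEs). A target agent learns a mixture of all empirical distributions that is close to its own distribution in Maximum Mean Discrepancy (MMD), and trains on that mixture. When the loss belongs to the Reproducing Kernel Hilbert Space (RKHS), the excess risk is bounded by a multiple of the MMD.

Second moments enter their work twice. First, they observe that close embeddings have close covariances, and prove this for the trace (their Lemma F.2). Second, under covariate shift they embed only the features and state that the risk is still controlled by the MMD (their Proposition C.2). Two of their three experiments use this variant. The conditional risk, however, contains the product of the loss and the regression function. Controlling such products amounts to controlling the covariance in operator norm.

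We ask how far the trace inequality extends, and what this implies for learning. Our results are the following.

- We determine the largest possible Gaussian MMD at one bandwidth, given the MMD at another, in every dimension (Theorem 4.2). Its logarithm is found up to constants everywhere, and with the exact constant in both extreme regimes. The exponent $\log 9/\log d$ for covariances follows (Corollary 4.3).
- Among radial kernels, a dimension-free modulus of continuity exists exactly when the bandwidths in the kernel satisfy a Müntz condition. We also characterize Lipschitz control, which holds for the Laplace kernel (Theorem 4.4).
- We construct two agents for which every weighting rule that halves the squared Gaussian MMD error suffers negative transfer (Theorem 5.2). This gives the exact worst-case exponent of Q-aggregation under covariate shift (Corollary 5.3).
- We give a modification that uses no labels and recovers the collaborative guarantee up to a logarithmic factor, in every dimension (Corollary 5.4).

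## 2 Preliminaries

**Notations.** We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, and $\mathcal S_B$ for the simplex. The positive constants $c,C$ may change from line to line. They may depend on the bandwidth parameters $s,t$, but never on the dimension, the sample sizes or the distributions.

### 2.1 Embeddings and Covariances

Let $\kappa$ be a kernel with $\kappa(x,x)=1$ and feature map $\phi$. For a distribution $P$, set

$$\mu_P=\mathbb E_P\,\phi(X),\qquad S_P=\mathbb E_P[\phi(X)\otimes\phi(X)],\qquad \Sigma_P=S_P-\mu_P\otimes\mu_P ,$$

and $\mathrm{MMD}_\kappa(P,Q)=\|\mu_P-\mu_Q\|$. The definitions give

$$\langle f,S_Pg\rangle=\int fg\,dP,\qquad \|S_P-S_Q\|_{HS}=\mathrm{MMD}_{\kappa^2}(P,Q),\tag{1}$$

$$\|(\Sigma_P-\Sigma_Q)-(S_P-S_Q)\|_{HS}\le 2\,\mathrm{MMD}_\kappa(P,Q).\tag{2}$$

The Gaussian kernels on $\mathbb R^d$ are $\kappa_s(x,x')=e^{-s\|x-x'\|^2/2}$ for $s>0$. We write $\mathcal H_s$ and $\mathrm{MMD}_s$ for their RKHS and discrepancy. Note that $\kappa_1^2=\kappa_2$. The functions $e^{-\|x\|^2/2}$ and $x_1e^{-\|x\|^2/2}$ have norm one in $\mathcal H_1$.

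### 2.2 Setting and Objective

Agent $k\in\{1,\dots,B\}$ holds $n_k$ i.i.d. pairs $(X,Y)\in\mathbb R^d\times\{-1,1\}$, independently of the other agents. Its features have law $P_k$ and empirical law $\widehat P_k$. Agent 1 is the target, and $n=n_1$.

Let $\mathcal R_k$ and $\widehat{\mathcal R}_k$ be the population and empirical risks of a loss $\ell_\theta$, $\theta\in\Theta$. Given weights $\widehat\omega\in\mathcal S_B$, let $\widehat\theta$ minimize $\sum_k\widehat\omega_k\widehat{\mathcal R}_k$. We write $\widehat P(\widehat\omega)=\sum_k\widehat\omega_k\widehat P_k$ and study the excess risk

$$\mathcal E(\widehat\omega)=\mathbb E\,\mathcal R_1(\widehat\theta)-\inf_\theta\mathcal R_1(\theta).$$

**Assumption 2.1 (Smooth covariate shift).** The function $\eta(x)=\mathbb E[Y\mid X=x]$ is the same for all agents, and $\|\eta\|_{\mathcal H_1}\le1$. Moreover, $\ell_\theta(x,y)=c_\theta+h_{\theta,y}(x)$ with $\|h_{\theta,y}\|_{\mathcal H_1}\le1$.

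Fermanian et al. (2026) impose no regularity on $\eta$, so lower bounds under Assumption 2.1 apply to their setting. We use their Q-aggregation algorithm only through the following guarantee, which our results leave intact.

**Theorem 2.2 (Fermanian et al., 2026, Theorem 4.4).** *Let $\kappa$ equal one on the diagonal and let $u_0=2\log(Bn)$. Run Q-aggregation with penalty constants $C_Q^2,C_P$ equal to a large enough absolute multiple of $u_0$. For every set $V$ of agents containing 1,*

$$\mathbb E\,\mathrm{MMD}^2_\kappa(\widehat P(\widehat\omega),P_1)\le \mathfrak B_V(\kappa):=\Delta_V^2+\frac{\operatorname{tr}\Sigma_1+2\Delta_V}{n_V}+\frac{Cu_0}{\sqrt n}\Big(\sqrt{\tfrac{|V|-1}{n_V}}\vee\tfrac1{\sqrt n}\Big)\Big(\tfrac{\operatorname{tr}\Sigma_1}{\sqrt{d_1^e}}\vee\tfrac{u_0}{\sqrt n}\Big).$$

*Here $\Sigma_1=\Sigma_{P_1}$, $d_1^e=\operatorname{tr}\Sigma_1/\|\Sigma_1\|_{op}$, $n_V=\sum_{k\in V}n_k$ and $\Delta_V=\max_{k\in V}\mathrm{MMD}_\kappa(P_1,P_k)$.*

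## 3 Related Work

**Collaboration and covariate shift.** Q-aggregation of high-dimensional means is due to Blanchard et al. (2024). Chakraborty and Maity (2026) and Hanneke and Xu (2026) prove lower bounds on the cost of not knowing which sources are useful. Our obstruction is different, since it persists when all distributions are known. Kernel mean matching (Huang et al., 2006) also reweights by feature embeddings. Its analysis places the conditional expected loss in the RKHS, and Yu and Szepesvári (2012) give slower upper bounds when that assumption fails. Cortes and Mohri (2014) relate domain adaptation to the operator norm of a difference of second moments. Staib and Jegelka (2019) bound products of Gaussian RKHS functions by passing to $\kappa_2$. We claim no novelty for these reductions.

**Comparison of kernel discrepancies.** Inclusions between Gaussian RKHSs hold with constants exponential in $d$ (Steinwart et al., 2006). Zhang and Zhao (2013) study inclusions for other kernels through domination of their representing measures, which is the idea behind the easy direction of Theorem 4.4(b). Vayer and Gribonval (2023) and Pegoraro (2026) show that, in fixed dimension, the Gaussian MMD gives no Hölder control of Wasserstein or finite-smoothness metrics. Between two Gaussian MMDs such control does hold, and we find its dependence on $d$. Ramdas et al. (2015) and Yan and Zhang (2023) show that kernel tests lose power in high dimension and detect mainly low-order moments. Our example rests on a related effect. These works do not give a matching inequality over all pairs of distributions.

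**Analytic methods.** Bounding a modulus of continuity by a Hadamard-type theorem, and matching it with an explicit analytic function, follows Polyanskiy et al. (2017) and Polyanskiy and Wu (2019). The additional step here is that a small MMD at a single bandwidth forces smallness on a complex disc of bandwidths, whose radius depends on $d$.

## 4 What a Mean Embedding Controls

This section compares pairs of distributions and involves no samples. All proofs are in Appendix A.

### 4.1 The Gaussian Kernel

A simple example shows that the trace inequality has no dimension-free analogue in operator norm.

**Example 4.1.** Let $P=\mathcal N(0,\frac{2\log2}{d}I)$ and $Q=\frac12\delta_0+\frac12\mathcal N(0,R^2I)$, with $R\to\infty$. Then $\mathrm{MMD}_1^2(P,Q)$ tends to $\mathbb E(2^{-U}-\frac12)^2\le1/d$, where $U\sim\chi^2_d/d$. The variance of $e^{-\|X\|^2/2}$ tends to $1/4$ under $Q$, whereas under $P$ it vanishes as $d\to\infty$.

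To quantify this effect, define

$$M_{d,t}(\varepsilon)=\sup\mathrm{MMD}_t(P,Q),\qquad m_{d,t}(\varepsilon)=\sup\int e^{-t\|x\|^2/2}\,d(P-Q).$$

Both suprema are over distributions on $\mathbb R^d$ with $\mathrm{MMD}_1(P,Q)\le\varepsilon$. The second uses a single unit vector of $\mathcal H_t$, so $m_{d,t}\le M_{d,t}$. By rescaling, the moduli from $\kappa_s$ to $\kappa_t$ are $M_{d,t/s}$ and $m_{d,t/s}$.

**Theorem 4.2.** *Fix $t>0$ with $t\ne1$. For $d\ge1$ and $\varepsilon=e^{-L}$ with $L\ge1$, set*

$$r(t)=\frac{|t-1|}{t+1},\qquad K=\frac{2L}{\log(e+d/L)}.$$

*(a) For all such $d$ and $L$, we have $ce^{-CK}\le m_{d,t}(\varepsilon)\le M_{d,t}(\varepsilon)\le Ce^{-cK}$.*

*(b) If $d/L\to\infty$ and $K\to\infty$, both moduli equal $r(t)^{(1+o(1))K}$.*

*(c) If $L/d\to\infty$, then $M_{d,t}(\varepsilon)=\varepsilon^{(1\wedge 1/t)+o(1)}$.*

*(d) The bounds in (a) and (b), with $r(2)=1/3$, also hold for $\sup\{\|\Sigma_P-\Sigma_Q\|:\mathrm{MMD}_1(P,Q)\le\varepsilon\}$. Here the covariances are taken in $\mathcal H_1$, and the norm is either the operator or the Hilbert–Schmidt norm.*

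**Corollary 4.3.** *Fix $t\neq1$. The largest $\alpha$ such that $\mathrm{MMD}_t\le4\,\mathrm{MMD}_1^\alpha$ for all pairs of distributions on $\mathbb R^d$ is*

$$\frac{2\log(1/r(t))+o(1)}{\log d}\qquad(d\to\infty).$$

*With $\|\Sigma_P-\Sigma_Q\|$ in place of $\mathrm{MMD}_t$, in either norm, it is $(\log9+o(1))/\log d$.*

**Discussion.** Part (c) is ordinary Fourier interpolation. It applies only when $\varepsilon$ is smaller than any exponential in $d$. Part (b) describes the statistically relevant range, where each further factor 3 of accuracy on the covariance costs a factor of about $\sqrt{d/L}$ on the embedding. The loss also occurs for $t<1$, although $\mathcal H_t$ is then a subset of $\mathcal H_1$. The pairs attaining (b) are scale mixtures of centered isotropic Gaussians.

### 4.2 Choice of Kernel

By Schoenberg (1938), the continuous radial kernels that are positive definite in every dimension, equal one on the diagonal and vanish at infinity are the mixtures $\kappa=\int\kappa_s\,\Lambda(ds)$. Here $\Lambda$ is a probability measure on $(0,\infty)$. The mixing measure of $\kappa^2$ is the convolution $\Lambda*\Lambda$.

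**Theorem 4.4.** *Let $\kappa$ be such a kernel and let $\mathcal T\subset(0,\infty)$ be the support of $\Lambda$. Take covariances in the RKHS of $\kappa$.*

*(a) There is a function $w$ with $w(\varepsilon)\to0$ as $\varepsilon\to0$ such that $\|\Sigma_P-\Sigma_Q\|\le w(\mathrm{MMD}_\kappa(P,Q))$ for all $d,P,Q$ if and only if*

$$\sum_{s\in\mathcal T}\frac{s}{1+s^2}=\infty .$$

*This holds for both the operator and the Hilbert–Schmidt norm.*

*(b) There is a constant $D$ such that $\|\Sigma_P-\Sigma_Q\|_{HS}\le D\,\mathrm{MMD}_\kappa(P,Q)$ for all $d,P,Q$ if and only if $\Lambda*\Lambda\le D'\Lambda$ for some constant $D'$. One may then take $D=2+\sqrt{D'}$.*

Thus no finite sum of Gaussian kernels controls its own covariances uniformly in the dimension.

**Example 4.5 (Laplace kernel).** The kernel $e^{-\gamma\|x-x'\|}$ has mixing density $\gamma(2\pi)^{-1/2}s^{-3/2}e^{-\gamma^2/(2s)}$. Squaring the kernel doubles $\gamma$, so $\Lambda*\Lambda\le2\Lambda$. Its covariance is therefore $(2+\sqrt2)$-Lipschitz in its embedding, in every dimension.

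A mixing density also controls each individual Gaussian MMD, at a logarithmic cost.

**Proposition 4.6.** *Suppose that $\Lambda$ dominates $\lambda>0$ times Lebesgue measure on $[t/2,3t/2]$. For all $d,P,Q$ and every integer $J\ge1$,*

$$\mathrm{MMD}_t^2(P,Q)\le4J\Big(\frac{\mathrm{MMD}^2_\kappa(P,Q)}{t\lambda}+2^{2-J}\Big).$$

## 5 Federated Learning under Covariate Shift

### 5.1 Controlling the Excess Risk

We begin with an upper bound for weights that do not use the labels.

**Lemma 5.1.** *Under Assumption 2.1, let $\widehat\omega$ depend only on the features and on independent randomness. Then*

$$\mathcal E(\widehat\omega)\le2\,\mathbb E\Big[\mathrm{MMD}_1(\widehat P(\widehat\omega),P_1)+\mathrm{MMD}_2(\widehat P(\widehat\omega),P_1)+\Big(\sum_k\frac{\widehat\omega_k^2}{n_k}\Big)^{1/2}\Big].$$

In particular, local training has excess risk at most $6/\sqrt n$. The lemma involves two bandwidths, whereas a Gaussian embedding uses one. The next result shows that this mismatch has a real cost.

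### 5.2 Lower Bound for Gaussian Weights

Take $\Theta=[-1,1]$, $\eta(x)=x_1e^{-\|x\|^2/2}$, and one of the two losses

$$\ell^{(1)}_\theta(x,y)=1-\theta\eta(x),\qquad \ell^{(2)}_\theta(x,y)=1-\theta\,y\,e^{-\|x\|^2/2}.$$

Both satisfy Assumption 2.1. The second is the hinge loss of the classifier $\theta\kappa_1(0,\cdot)$.

**Theorem 5.2.** *Let $s>0$, $t\in\{1,2\}$, $d\ge2$, $p\in(0,1/4]$, $B=2$ and $n_2\ge400n$. There are feature laws $P_1,P_2$ that satisfy, for the kernel $\kappa_s$,*

$$\mathrm{MMD}_s(P_1,P_2)\le\frac1{20\sqrt n},\qquad\operatorname{tr}\Sigma_1\ge\frac34,\qquad d_1^e\ge\frac3{8p},\tag{3}$$

*and have the following property. Any weights such that*

$$\mathbb E\,\mathrm{MMD}_s^2(\widehat P(\widehat\omega),P_1)\le\frac{\operatorname{tr}\Sigma_1}{2n}\tag{4}$$

*incur, for the loss $\ell^{(t)}$,*

$$\mathcal E(\widehat\omega)\ge c\,p\;m_{d-1,\,t/s}\Big(\frac1{20\sqrt n}\Big)-\frac C{\sqrt n}.$$

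*The weights may depend on all the data and on $P_1,P_2$. The constants are absolute.*

Condition (4) asks only that collaboration halve the error of the local embedding. Take $p=1/4$, $t\ne s$ and $d\ge n^a$ for a fixed $a>0$. By Theorem 4.2(a), every rule satisfying (4) then has excess risk bounded away from zero as $n\to\infty$.

**Corollary 5.3.** *Fix $s>0$ and run Q-aggregation on the $\kappa_s$-embeddings of the features. Let $\mathcal E^*$ be its largest excess risk under Assumption 2.1, over all instances with $B\le n$ and $n_k\ge n$ for every $k$. If $d/\log n\to\infty$ and $\log d=o(\log n/\log\log n)$, then*

$$\mathcal E^*=\rho_s^{\,(1+o(1))\log n/\log(d/\log n)},\qquad \rho_s=\frac{|s-1|}{s+1}\vee\frac{|s-2|}{s+2}.$$

*If $d\ge n^a$ for a fixed $a>0$, then $\mathcal E^*\ge c_{a,s}/\log^3n$ for large $n$.*

**Discussion.** The choice of Fermanian et al. (2026) corresponds to $s=1$, which gives $\rho_s=1/3$. The best choice is $s=\sqrt2$, which gives $\rho_s=3-2\sqrt2$. For every fixed $s$, the rate is slower than any power of $n$. The loss $\ell^{(1)}$ ignores the labels, so a mismatched bandwidth causes the same failure in unsupervised problems.

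Under Assumption 2.1, their Proposition C.2 would bound $\mathbb E|\sum_k\widehat\omega_k\widehat{\mathcal R}_k(\theta)-\mathcal R_1(\theta)|$ by $\mathbb E\,\mathrm{MMD}_1(\widehat P(\widehat\omega),P_1)$. Use our instance with $s=1$, $t=2$, $p=1/4$ and $d=n$, take $\widehat\omega=(0,1)$ and $\theta=1$, and let $n_2\to\infty$. By (9) below, the first quantity tends to at least an absolute constant. The second tends to at most $1/(20\sqrt n)$. The step that fails in their proof is the bound on the RKHS norm of $x\mapsto\mathbb E[h_{\theta,Y}(x)\mid X=x]$. These are worst-case statements and do not contradict their experiments.

### 5.3 A Dimension-Free Modification

Let $N=\sum_kn_k\ge2$. Attach to each observation an independent tag $j$, uniform on $\{1,\dots,N\}$. Run Q-aggregation on the tagged features with the kernel

$$\widetilde\kappa\big((x,j),(x',j')\big)=\tfrac12e^{-\|x-x'\|}+\tfrac12\mathbf 1\{j=j'\}.$$

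The Laplace part controls both discrepancies in Lemma 5.1. The tags control its last term, which comes from label noise.

**Corollary 5.4.** *Under Assumption 2.1, in every dimension, these weights satisfy*

$$\mathcal E(\widehat\omega)\le C\min_{V\ni1}\sqrt{\mathfrak B_V(\widetilde\kappa)\log N}$$

*for an absolute constant $C$.*

Compared with the Laplace kernel alone, tagging divides $\Delta_V$ by $\sqrt2$ and leaves the effective dimension at least $d_1^e\wedge(N-1)$. The bound therefore keeps the collaborative gain of Theorem 2.2.

## 6 Conclusion

A Gaussian mean embedding controls the trace of the covariance in a Lipschitz way, but controls the operator itself only with exponent of order $1/\log d$. This fixes the worst-case performance of Gaussian feature weights under covariate shift. A kernel with a continuum of bandwidths removes the obstruction.

Two questions remain open. We have not found the exact constant in Theorem 4.2 when $d$ is proportional to $L$. We also do not know whether the logarithm in Corollary 5.4 is needed.

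## A Proofs

Throughout, $G\sim\mathcal N(0,I_d)$ and $U=\|G\|^2/d$. For $\nu=P-Q$, let $\widehat\nu(w)=\int e^{i\langle w,x\rangle}d\nu(x)$ and

$$g(z)=\iint e^{-z\|x-x'\|^2/2}\,d\nu(x)\,d\nu(x').$$

The function $g$ is holomorphic on $\{\operatorname{Re}z>0\}$, with $|g|\le4$. For real $s>0$,

$$g(s)=\mathrm{MMD}_s^2(P,Q)=\mathbb E|\widehat\nu(\sqrt sG)|^2.$$

### A.1 Two lemmas

**Lemma A.1.** *Let $\mathrm{MMD}_1(P,Q)\le e^{-L}$ with $L>0$. Let $t\ne1$, $r=r(t)$ and $q\ge4\vee r^{-1}$. Then*

$$\mathrm{MMD}_t(P,Q)\le2\exp\Big(-\frac{(1-2/q)\,L\log(1/r)}{\log(6q)+\frac12\log(1\vee d/L)}\Big).$$

*Proof.* Put $\psi=|\widehat\nu|^2/4$, so that $0\le\psi\le1$ and $\mathbb E\psi(G)\le e^{-2L}$. For $\operatorname{Re}z>0$, write $1/z=1+h$. The Fourier formula for the Gaussian, continued analytically in $z$, gives

$$g(z)/4=(1+h)^{d/2}\,\mathbb E\big[\psi(G)e^{-h\|G\|^2/2}\big].$$

For any $q>1$ with $1+q\operatorname{Re}h>0$, Hölder's inequality and $\psi\le1$ yield

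$$|g(z)|/4\le e^{-2L(1-1/q)}\,|1+h|^{d/2}\,(1+q\operatorname{Re}h)^{-d/(2q)}.\tag{5}$$

We have $\log|1+h|\le\operatorname{Re}h+|h|^2/2$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. The terms linear in $h$ cancel, so for $q|h|\le1/2$,

$$|g(z)|/4\le\exp\big(-2L(1-1/q)+dq|h|^2\big).$$

Now let $f(\zeta)=\frac14g\big(\frac{1+\zeta}{1-\zeta}\big)$, which is holomorphic and bounded by one on the unit disc. Set

$$\delta=\frac{1\wedge\sqrt{L/d}}{6q}<r.$$

On $|\zeta|=\delta$ we have $|h|=|2\zeta/(1+\zeta)|\le3\delta$. Hence $q|h|\le1/2$ and $dq|h|^2\le L/(4q)$, which gives $|f|\le e^{-2L(1-2/q)}$ on this circle. Hadamard's three-circles theorem then gives

$$\max_{|\zeta|=r}|f(\zeta)|\le\exp\Big(-2L(1-2/q)\frac{\log(1/r)}{\log(1/\delta)}\Big).$$

Evaluate at $\zeta=(t-1)/(t+1)$ and take square roots. ∎

**Lemma A.2.** *Let $F$ belong to the Hardy space $H^2$ of the right half-plane and be real on $(0,\infty)$. Suppose that $y\mapsto F(iy)$ lies in the Sobolev space $W^{1,2}(\mathbb R)$ and vanishes at $0$. Let $A\ge C\|F(i\,\cdot)\|_{W^{1,2}}$, where $C$ is a suitable absolute constant. In every dimension there are distributions $P,Q$ such that, for all $s>0$,*

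$$\mathrm{MMD}_s^2(P,Q)=\frac{\mathbb EF(sU)^2}{A^2},\qquad\int e^{-s\|x\|^2/2}\,d(P-Q)=\frac{\mathbb EF(sU)}A .$$

*Proof.* By the Paley–Wiener theorem, $F(u)=\int_0^\infty e^{-au}v(a)\,da$ for a real function $v\in L^2$. The Cauchy–Schwarz inequality and Plancherel's identity give $\|v\|_1\le\|(1+a)v\|_2\le A$. Also $\int v=F(0)=0$.

Thus $v_+/A$ and $v_-/A$ have the same mass, which is at most one. Mix the laws $\mathcal N(0,\frac{2a}dI)$ against each of these two densities, and put the remaining mass at the origin. The resulting distributions satisfy $\widehat\nu(w)=F(\|w\|^2/d)/A$. Both identities follow by taking $w=\sqrt sG$. ∎

### A.2 Proof of Theorem 4.2

**Upper bounds in (a) and (b).** For (a), apply Lemma A.1 with $q=4\vee r^{-1}$. For (b), apply it with $q$ fixed, pass to the limit, and then let $q\to\infty$.

**Lower bounds in (a) and (b).** For an even integer $k$ with $2\le k\le d$, take

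$$F(u)=\frac u{(1+u)^2}\Big(\frac{u-1}{u+1}\Big)^k .$$

We have $|F(u)|\le|1+u|^{-1}$ on the right half-plane, and $|F'(u)|\le(2k+1)|1+u|^{-2}$ on its boundary. Lemma A.2 therefore applies with $A=Ck\ge1$.

On the positive axis, $0\le F(u)\le|u-1|^k$. Bernstein's moment inequality for $\chi^2_d$ gives $\mathbb E(U-1)^{2k}\le(C_0k/d)^k$ for $k\le d$, with $C_0$ absolute.

Consider the event $\{1\le U\le2\}$ if $t>1$, and the event $\{1/2\le U\le1\}$ if $t<1$. Its probability is positive for every $d$ and tends to $1/2$, so it is bounded below. On this event, $F(tU)\ge cr^k$. We obtain a pair with

$$\mathrm{MMD}_1(P,Q)\le\Big(\frac{C_0k}d\Big)^{k/2},\qquad\int e^{-t\|x\|^2/2}\,d(P-Q)\ge\frac{c\,r^k}k .\tag{6}$$

Suppose first that $d\ge C_1L$, for a large absolute constant $C_1$. Let $k$ be the least even integer that is at least $2L/\log(d/(3C_0L))$. For $C_1$ large enough,

$$k\le L/10+2\le3L\le d,\qquad k\le2K+2.$$

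The first quantity in (6) is then at most $(3C_0L/d)^{k/2}\le e^{-L}$. The second is at least $ce^{-CK}$. Under the hypotheses of (b) we have $k/K\to1$, so it is at least $r^{(1+o(1))K}$.

Suppose next that $d<C_1L$, so that $K\ge cL$. For a unit vector $x$, take

$$P=\delta_0,\qquad Q=(1-\varepsilon/2)\delta_0+(\varepsilon/2)\delta_x.\tag{7}$$

This pair has $\mathrm{MMD}_1\le\varepsilon$ and shows that $m_{d,t}(\varepsilon)\ge c\varepsilon\ge ce^{-CK}$.

**Part (c).** Apply (5) at $z=t$. Every $q>1$ is allowed if $t<1$, and every $q\in(1,t/(t-1))$ is allowed if $t>1$. Hence $M_{d,t}(\varepsilon)\le C_q^d\,\varepsilon^{1-1/q}$. Letting $q$ tend to the end of its range gives the upper bound. For $t<1$, the pair (7) gives the lower bound.

For $t>1$, fix $\tau>0$ and take $d\nu=\sin\langle w_0,x\rangle\,d\mathcal N(0,\tau I)$. This measure has mass zero and total variation at most one, so it is a difference of two distributions. A Gaussian integral gives

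$$g(s)=\tfrac12(1+2\tau s)^{-d/2}\Big(e^{-\tau\|w_0\|^2/(1+2\tau s)}-e^{-\tau\|w_0\|^2}\Big).$$

Choose $\tau\|w_0\|^2=2L(1+2\tau)$. Then $g(1)\le\varepsilon^2$ and $\sqrt{g(t)}=\varepsilon^{(1+2\tau)/(1+2\tau t)+o(1)}$. Let $\tau\to\infty$.

**Part (d).** By (1) and (2),

$$\int e^{-\|x\|^2}d(P-Q)-2\,\mathrm{MMD}_1\le\|\Sigma_P-\Sigma_Q\|_{op}\le\|\Sigma_P-\Sigma_Q\|_{HS}\le\mathrm{MMD}_2+2\,\mathrm{MMD}_1.\tag{8}$$

The upper bounds follow because $K\le2L$ always, and $K=o(L)$ in case (b).

If $d\ge C_1L$ and $L$ exceeds a large constant, then $k\le L/10+2$ implies $c3^{-k}/k\ge4e^{-L}$. The pair (6) then gives the lower bounds. In the remaining cases, either $L\le CK$ or $L$ is bounded. We then use (7), for which $\Sigma_P=0$ and $\|\Sigma_Q\|_{op}\ge c\varepsilon$. ∎

### A.3 Proof of Corollary 4.3

Fix $q$ as in Lemma A.1 and put $\alpha=(1-2/q)\log(1/r)/\log(6q\sqrt d)$. For large $d$ we have $\alpha\le\log2$. If $\mathrm{MMD}_1\le1/e$, the claimed inequalities follow from Lemma A.1 and (8). Otherwise their left sides are at most $2\le4e^{-\alpha}$. Letting $q\to\infty$ gives the lower bound on the best exponent.

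Conversely, apply a valid inequality to the pair (6) with $k$ fixed, using (8) for covariances. As $d\to\infty$, this gives

$$\limsup_{d\to\infty}\ \alpha\log d\le2\log(1/r)+\frac{2\log(Ck)}k .$$

Let $k\to\infty$. ∎

### A.4 Proof of Theorem 4.4

We have $\mathrm{MMD}_\kappa^2=\int g\,d\Lambda$ and $\mathrm{MMD}^2_{\kappa^2}=\int g\,d(\Lambda*\Lambda)$. Part (a) adapts the classical proof of the Müntz–Szász theorem (Rudin, 1987, Chapter 15).

**(a), sufficiency.** By (1) and (2), it is enough to exclude a sequence of pairs, in arbitrary dimensions, with $\int g_j\,d\Lambda\to0$ and $\int g_j\,d(\Lambda*\Lambda)\ge c>0$.

By Montel's theorem, a subsequence of $(g_j)$ converges locally uniformly to a bounded holomorphic function $g$. It is nonnegative on $(0,\infty)$, and bounded convergence gives $\int g\,d\Lambda=0$. Hence $g$ vanishes on $\mathcal T$.

The zeros of a nonzero bounded holomorphic function on the right half-plane satisfy the Blaschke condition $\sum\operatorname{Re}z/(1+|z|^2)<\infty$. So $g\equiv0$. Bounded convergence now contradicts $\int g_j\,d(\Lambda*\Lambda)\ge c$.

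**(a), necessity.** Suppose that the sum is finite. Then $\mathcal T$ is discrete in $(0,\infty)$, and each of its points is an atom of $\Lambda$. The Blaschke product

$$b(u)=\prod_{s\in\mathcal T,\,s\le1}\frac{u-s}{u+s}\ \prod_{s\in\mathcal T,\,s>1}\frac{s-u}{s+u}$$

is bounded by one on the right half-plane, where its zero set is $\mathcal T$. It is holomorphic across the imaginary axis away from $0$, and

$$|b'(iy)|\le\sum_{s\in\mathcal T}\frac{2s}{s^2+y^2}\le C_\Lambda(1\vee y^{-2}).$$

Hence each function $F_j(u)=b(u)u^2(1+u)^{-3-j}$, $j\ge0$, satisfies the hypotheses of Lemma A.2.

We claim that $\int F_j\,d(\Lambda*\Lambda)\ne0$ for some $j$. Otherwise, the finite signed measure $F_0\,d(\Lambda*\Lambda)$ annihilates all polynomials in $1/(1+u)$, and so it is zero. Then $b$ vanishes at every atom of $\Lambda*\Lambda$, which means $\mathcal T+\mathcal T\subset\mathcal T$. Thus $\mathcal T$ contains a progression $s,2s,3s,\dots$, and the sum diverges. This proves the claim.

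Apply Lemma A.2 to such an $F_j$ and let $d\to\infty$. Since $F_j$ is bounded and continuous, and $U\to1$ in probability,

$$\mathrm{MMD}_\kappa^2\to A^{-2}\!\int F_j^2\,d\Lambda=0,\qquad\int\kappa(0,x)^2\,d(P-Q)\to A^{-1}\!\int F_j\,d(\Lambda*\Lambda)\ne0 .$$

By (1) and (2), $\|\Sigma_P-\Sigma_Q\|_{op}$ does not tend to zero.

**(b).** Sufficiency follows from $g\ge0$, (1) and (2).

For necessity, a Lipschitz bound gives $\mathrm{MMD}_{\kappa^2}\le(D+2)\mathrm{MMD}_\kappa$. Let $F(u)=T(u/(1+u))$, where $T$ is a real polynomial vanishing at $0$ and $1$. Applying Lemma A.2 and letting $d\to\infty$ gives

$$\int F^2\,d(\Lambda*\Lambda)\le(D+2)^2\int F^2\,d\Lambda .$$

These functions $F$ are uniformly dense in $C_0((0,\infty))$. Therefore $\Lambda*\Lambda\le(D+2)^2\Lambda$. ∎

### A.5 Proof of Proposition 4.6

The function $x\mapsto g(t(1+x/2))$ is holomorphic and bounded by 4 on $|x|<2$. By Cauchy's estimates, its Taylor polynomial $T$ of degree $J$ approximates it within $2^{2-J}$ on $[-1,1]$. Since $g\ge0$ on the positive axis,

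$$I:=\int_{-1}^1|T(x)|\,dx\le\frac{2\,\mathrm{MMD}^2_\kappa}{t\lambda}+2^{3-J}.$$

The trigonometric polynomial $T(\cos\varphi)\sin\varphi$ has at most $2J+3$ nonzero Fourier coefficients, each of modulus at most $I/\pi$. Its value at $\varphi=\pi/2$ is $T(0)=g(t)$. Hence $g(t)\le(2J+3)I/\pi\le2JI$. ∎

### A.6 Proof of Lemma 5.1

Write $h_{\theta,y}=u_\theta+yv_\theta$, where $u_\theta$ and $v_\theta$ have norm at most one in $\mathcal H_1$. Give each observation $i$ of agent $k$ the weight $w_i=\widehat\omega_k/n_k$, and put $\nu=\widehat P(\widehat\omega)-P_1$. Then

$$\sum_k\widehat\omega_k\widehat{\mathcal R}_k(\theta)-\mathcal R_1(\theta)=\int u_\theta\,d\nu+\int v_\theta\eta\,d\nu+\Big\langle v_\theta,\sum_iw_i(Y_i-\eta(X_i))\phi(X_i)\Big\rangle .$$

Uniformly in $\theta$, the first term is bounded by $\mathrm{MMD}_1$, and by (1) the second is bounded by $\mathrm{MMD}_2$.

Given the features and the auxiliary randomness, the summands in the third term are independent and centered. The conditional expected squared norm of their sum is at most $\sum_iw_i^2=\sum_k\widehat\omega_k^2/n_k$. The result follows because the excess risk is at most twice the uniform deviation. ∎

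### A.7 Proof of Theorem 5.2

**Construction.** Put $\varepsilon=1/(20\sqrt n)$ and $\vartheta=10^{-5}$. By rescaling, there are laws $P',Q'$ on $\mathbb R^{d-1}$ with $\mathrm{MMD}_s(P',Q')\le\varepsilon$ and

$$\gamma:=\tfrac12e^{-t/2}\int e^{-t\|x'\|^2/2}\,d(P'-Q')\ge\frac{m_{d-1,t/s}(\varepsilon)}{4e}.$$

On $\mathbb R\times\mathbb R^{d-1}$, define

$$A_\pm=\tfrac12\big(\delta_{\pm1}\otimes P'+\delta_{\mp1}\otimes Q'\big),\qquad A_0=\delta_0\otimes\mathcal N(0,R^2I).$$

Choose $R$ so large that, for $\kappa_s$, both $\|\mu_{A_0}\|$ and $\|S_{A_0}\|_{HS}$ are at most $p$. This is possible because their squares are $\mathbb E\kappa_s(X,X')$ and $\mathbb E\kappa_s(X,X')^2$ for independent $X,X'\sim A_0$, and both tend to zero. Set

$$P_1=(1-p)A_0+p\big[(\tfrac12+\vartheta)A_++(\tfrac12-\vartheta)A_-\big],\qquad P_2=(1-p)A_0+pA_- .$$

We have $A_+-A_-=\frac12(\delta_1-\delta_{-1})\otimes(P'-Q')$. Since the kernel factorizes, $\mathrm{MMD}_s(P_1,P_2)\le\varepsilon$. Moreover, $\|\mu_{P_1}\|\le2p$ and $\|\Sigma_1\|_{op}\le\|S_{P_1}\|_{op}\le2p$. As $\operatorname{tr}\Sigma_1=1-\|\mu_{P_1}\|^2$, this proves (3).

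**The source receives weight.** Let $\widehat\mu_k$ be the empirical $\kappa_s$-embeddings. Write $\omega=\widehat\omega_2$, $\xi=\widehat\mu_1-\mu_{P_1}$ and $\sigma^2=\mathbb E\|\xi\|^2=\operatorname{tr}\Sigma_1/n$. Expanding the fourth moment of a sum of independent centered vectors gives

$$\mathbb E\|\xi\|^4\le3\sigma^4+\frac{4\operatorname{tr}\Sigma_1}{n^3}\le16\sigma^4.$$

Also, $\mathbb E\|\widehat\mu_2-\mu_{P_1}\|^2\le\varepsilon^2+1/n_2\le\sigma^2/150$.

The error of the aggregated embedding is $\xi-\omega\xi+\omega(\widehat\mu_2-\mu_{P_1})$. By (4), the triangle inequality in $L^2$ and the Cauchy–Schwarz inequality,

$$\sigma\le\frac\sigma{\sqrt2}+2\sigma(\mathbb E\omega^4)^{1/4}+\frac\sigma{\sqrt{150}} .$$

Thus $\mathbb E\omega\ge\mathbb E\omega^4\ge10^{-4}$, and so $\mathbb P(\omega\ge3\vartheta)\ge\vartheta$.

**This weight reverses the decision.** Write $\ell^{(t)}_\theta=1-\theta Z$. For both losses, $|Z|\le1$ and $\mathbb E[Z\mid X=x]=x_1e^{-t\|x\|^2/2}$. The means of $Z$ for the two agents are therefore

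$$\mathbb E_1Z=2\vartheta p\gamma,\qquad\mathbb E_2Z=-p\gamma .\tag{9}$$

If $\omega\ge3\vartheta$, then $(1-\omega)\mathbb E_1Z+\omega\mathbb E_2Z\le-\vartheta p\gamma$. Suppose also that both empirical means of $Z$ differ from their expectations by less than $\vartheta p\gamma$. The weighted empirical mean is then negative, so $\widehat\theta=-1$. This costs the target $4\vartheta p\gamma$.

By Chebyshev's inequality and a union bound, these events hold together with probability at least $\vartheta-2/(n\vartheta^2p^2\gamma^2)$. This is at least $\vartheta/2$ when $p\gamma\ge2\vartheta^{-3/2}/\sqrt n$. For smaller $p\gamma$, the claimed lower bound is nonpositive once $C$ is large enough. ∎

### A.8 Proof of Corollary 5.3

Let $K_n=\log n/\log(d/\log n)$. In the first regime, $K_n=o(\log n)$ and $\log\log n=o(K_n)$. Note that $\rho_s=r(1/s)\vee r(2/s)>0$.

**Lower bound.** Use Theorem 5.2 with $p=\log^{-3}n$ and with the $t\in\{1,2\}$ for which $r(t/s)=\rho_s$. By (3) and Theorem 2.2 with $V=\{1,2\}$,

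$$\mathbb E\,\mathrm{MMD}_s^2(\widehat P(\widehat\omega),P_1)\le\frac1n\Big(\frac1{100}+\frac C{\sqrt{\log n}}\Big).$$

So (4) holds for large $n$. Since $p=e^{-o(K_n)}$, Theorem 4.2(b) gives $\mathcal E^*\ge\rho_s^{(1+o(1))K_n}$. If instead $d\ge n^a$, the quantity $K$ in Theorem 4.2 is bounded, and part (a) gives $\mathcal E^*\ge c_{a,s}\,p$ for large $n$.

**Upper bound.** Theorem 2.2 with $V=\{1\}$ gives $\mathbb E\,\mathrm{MMD}_s^2\le C\log n/n$. Fix $\delta\in(0,1)$ and let $\varepsilon=n^{-(1-\delta)/2}$. By Markov's inequality, $\mathrm{MMD}_s>\varepsilon$ with probability at most $Cn^{-\delta}\log n$. Since $\sum_k\widehat\omega_k^2/n_k\le1/n$, Lemma 5.1 yields

$$\mathcal E^*\le2M_{d,1/s}(\varepsilon)+2M_{d,2/s}(\varepsilon)+Cn^{-\delta}\log n+2n^{-1/2}.$$

By Theorem 4.2(b) and the trivial bound $M_{d,1}(\varepsilon)\le\varepsilon$, the right side is $\rho_s^{(1-\delta+o(1))K_n}$. Let $\delta\to0$. ∎

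### A.9 Proof of Corollary 5.4

Let $w_i$ be the observation weights of Section A.6. The squared Euclidean distance between the weighted distribution of the tags and the uniform distribution is at least $\sum_iw_i^2-1/N$. Writing $\kappa$ for the Laplace kernel, we get

$$\mathrm{MMD}_\kappa^2+\sum_k\frac{\widehat\omega_k^2}{n_k}\le2\,\mathrm{MMD}^2_{\widetilde\kappa}+\frac1N ,$$

where each discrepancy is between the weighted empirical law and the target law.

The tagged covariance has trace at least $\frac12(1-1/N)\ge\frac14$, so $1/N\le4\mathfrak B_V(\widetilde\kappa)$. By Theorem 2.2, the left side above has expectation at most $6\mathfrak B_V(\widetilde\kappa)$.

The mixing density of $\kappa$ is bounded below on $[1/2,3]$. Proposition 4.6 with $J=\lceil\log_2N\rceil$ therefore gives $\mathbb E\,\mathrm{MMD}_t^2\le C\,\mathfrak B_V(\widetilde\kappa)\log N$ for $t=1,2$. Lemma 5.1 and Jensen's inequality complete the proof. ∎
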